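\documentclass[11pt,a4paper]{article}

\usepackage[UKenglish]{babel}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\setlist{nosep,leftmargin=*}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EL}{\mathsf{EL}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\Near}{\mathsf{Near}}
\newcommand{\ext}[1]{\llbracket #1\rrbracket}
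\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}

\title{Spatial Ensemble Logic:\\
Expressive Completeness on Tame Aperiodic Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble Logic ($\EL$) combines displacement, two bounded modalities, and quantification over their parameters. It was proposed as a common language for temporal and spatial data. We determine its expressive power in space, where displacements are vectors, windows are balls, and no atomic formula compares vectors or radii. Call an image \emph{tame} if its regions are both $F_\sigma$ and $G_\delta$, and \emph{aperiodic} if no nonzero translation preserves it. On tame aperiodic images in Euclidean $\Real^d$, $d\geq2$, we prove that $\EL$ has exactly the power of first-order logic over the real field. Cubic windows give exactly linear arithmetic. On aperiodic images on $\Int^d$, $d\geq 2$, the two window shapes give full arithmetic and Presburger arithmetic. For all tame images on $\Real^d$, periodic or not, and every strictly convex norm, $\EL$ is the first-order logic of the metric quotient of $\Real^d$ by the period group. Both hypotheses of the first result are needed: it fails for countable regions, and we determine the period groups for which it holds. The proofs rest on a marker theorem, by which formulas of bounded size isolate a point, up to periods, in arbitrarily large balls.
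\end{abstract}

\section{Introduction}\label{sec:intro}

Ensemble Logic is meant to state metric facts about time, genomes, and medical images in one notation~\cite{zhang,dz}. Its formulas are
\begin{equation}\label{eq:syntax}
\varphi,\psi\;::=\;p\mid\varphi_u\mid\neg\varphi\mid\varphi\wedge\psi\mid\varphi\vee\psi
\mid\Diamond_t\varphi\mid\Box_t\varphi\mid\exists x\,\varphi\mid\forall x\,\varphi .
\end{equation}
Here $\varphi_u$ moves the current point by $u$, while $\Diamond_t$ and $\Box_t$ inspect a window of size $t$. The \emph{EL thesis} is that these three operators are an adequate basis in all of these domains. Droste and Zhang~\cite{dz} develop the theory over $\Nat$, where they embed $\EL$ into monadic Presburger arithmetic. They name Euclidean space as an intended domain and note that $u$ and $t$ then need not come from the same monoid.

The classical test of such a thesis is a theorem in the style of Kamp~\cite{kamp}: the operators should express every first-order property. In space there is good reason to expect failure. The syntax has no equality, order, coordinates, rotations, or scalar multiplication. Moreover, a modality forgets the point from which it moved. Thus there is no evident way to say even that the vector $x$ is shorter than the radius $r$.

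We show that the image itself supplies the missing link. One fixed formula expresses $\|x\|<r$ on every tame aperiodic image, including unbounded images in which every local pattern recurs. Elementary geometry then follows.

\paragraph*{Contributions}
After defining the logic (\S\ref{sec:syntax}) and embedding it into first-order logic (\S\ref{sec:forward}), we prove the following.
\begin{enumerate}
\item In every tame aperiodic image, formulas of bounded size isolate the origin in arbitrarily large balls. For strictly convex norms on $\Real^d$, they isolate the period group of every tame image (\S\ref{sec:markers}).
\item Under either hypothesis, $\EL(\Real^d)$ is effectively equivalent to first-order logic over the metric quotient by the period group (\S\ref{sec:complete}).
\item On tame aperiodic images in dimension $d\geq2$, Euclidean windows give first-order logic with addition and multiplication, and cubic windows give first-order logic with addition. This holds on $\Real^d$ and on $\Int^d$. Validity over closed images in Euclidean $\Real^d$, $d\geq2$, is equivalent to true second-order arithmetic (\S\ref{sec:hierarchy}).
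\item We determine the period groups for which Euclidean $\EL$ captures the real field on tame images, and show that tameness cannot be weakened to $F_\sigma$ or to $G_\delta$ (\S\ref{sec:limits}).
\end{enumerate}

\section{Background}\label{sec:back}

\subsection{Motivation from imaging}

In space, $\Diamond_t$ and $\Box_t$ are the dilation and erosion of mathematical morphology~\cite{serra}. The formula $\exists x\,(\Box_1\mathsf{Tumour})_x$ says that a tumour contains a ball of radius $1$, which is the kind of condition that motivates~\cite{dz}. Other conditions do not look morphological. Examples are that a lesion is convex, that it is an ellipsoid, or that one lesion is a rotated and rescaled copy of another. These are first-order over the real field, the query language $\FO+\mathrm{POLY}$ of constraint databases~\cite{klp}. By Theorem~\ref{thm:table}, all of them are $\EL$-definable on tame aperiodic Euclidean images in dimension at least two.

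\subsection{Comparison with neighbouring formalisms}

Kamp's theorem concerns linear order. Hunter, Ouaknine, and Worrell~\cite{how} extended it to real time with fixed rational distances. Modal logics of morphology were studied by Bloch~\cite{bloch} and by Aiello and van Benthem~\cite{avb}, and spatial model checking has been applied to medical images~\cite{bclm}.

The closest logical results concern metric spaces. Kutz et al.~\cite{kutz} give a distance logic that is expressively complete for a two-variable fragment of first-order logic. Sheremet, Wolter, and Zakharyaschev~\cite{swz} quantify over radii, and we use their definitions of topological closure and of the comparison ``closer to $X$ than to $Y$''. Neither logic has vector displacements. We know of no earlier theorem matching a logic of translation, dilation, and erosion with full first-order geometry.

Markers come from symbolic dynamics and Borel combinatorics~\cite{krieger,gj}. There the description of a marker set may grow with the desired separation, whereas we need formulas of bounded size. Our Lemma~\ref{lem:holes} adapts an idea of Donoso, Maass, and Petite~\cite{dmp}. Refining work of Boyle and Lind~\cite{bl}, they showed that the nonexpansive open half-spaces of an infinite $\Int^d$-system have empty intersection. We prove the version we need directly.

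\section{Syntax and Semantics}\label{sec:syntax}

The spatial semantics is not spelled out in~\cite{dz}. We take the reading suggested there, with vectors as displacements and balls as windows.

Fix $d\geq1$, a finite nonempty set $\PP$ of propositions, and a norm $\|\cdot\|$ on $\Real^d$. The open ball $B(y,r)$ and the distance $\dist$ refer to this norm, with $B_r=B(0,r)$ and $\dist(y,\emptyset)=\infty$. We write $|\cdot|$ for the Euclidean norm and $e_1,\dots,e_d$ for the standard basis. The domain $G$ is either $\Real^d$, with positive real radii, or the \emph{grid} $\Int^d$, with positive integer radii.

\begin{definition}[Terms and formulas]
\emph{Vector terms} and \emph{radius terms} are given by $u::=c\mid x\mid u+u$ and $t::=n\mid r\mid t+t$. Here $c\in\Int^d$ and $n\in\Nat_{>0}$ are numerals, $x$ is a vector variable, and $r$ is a radius variable. The formulas of $\EL(G)$ are given by~\eqref{eq:syntax}, with quantifiers for both sorts.
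\end{definition}

An \emph{image} is a map $\alpha:G\to2^{\PP}$. Its \emph{regions} are the sets $P_p=\{i\mid p\in\alpha(i)\}$.

\begin{definition}[Satisfaction]
For an assignment $\eta$ and a point $i\in G$, put
\begin{align*}
(\alpha,\eta,i)\models p&\iff i\in P_p,\\
(\alpha,\eta,i)\models\varphi_u&\iff(\alpha,\eta,i+\eta(u))\models\varphi,\\
(\alpha,\eta,i)\models\Diamond_t\varphi&\iff(\alpha,\eta,j)\models\varphi\text{ for some }j\in G\cap B(i,\eta(t)).
\end{align*}
The modality $\Box_t$ is dual to $\Diamond_t$, and connectives and quantifiers have their usual meaning. Sentences are evaluated at $0$. The \emph{extension} $\ext{\varphi}_\eta$ is the set of points at which $\varphi$ holds.
\end{definition}

When we define sets, a particular vector or radius in a formula stands for a fresh free variable with that value. The name of a set stands for a formula defining it.

\begin{definition}[Tame and admissible images]
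The \emph{period group} of $\alpha$ is $H=\{v\in G\mid\alpha(\cdot+v)=\alpha\}$. The image is \emph{aperiodic} if $H=\{0\}$, \emph{closed} if every region is closed, and \emph{tame} if every region is both $F_\sigma$ and $G_\delta$. A tame image is \emph{admissible} if it is aperiodic, or if $G=\Real^d$ and the norm is strictly convex.
\end{definition}

Boolean combinations of closed sets are both $F_\sigma$ and $G_\delta$. Hence closed images, semialgebraic images, and all images on the grid are tame. An image with a nonempty bounded region is aperiodic.

By induction on formulas, every extension is $H$-invariant and depends on the values of vector variables only modulo $H$.

On $\Real^d$ the formula $\cl\varphi:=\forall r\,\Diamond_r\varphi$, with $r$ fresh, defines the closure of the extension of $\varphi$. On the grid put $\cl\varphi:=\varphi$. Let $\FF$ be the family of all extensions of the formulas $\cl(p_x\wedge\neg p_y)$, $p\in\PP$. It consists of closed sets and is closed under translation by $G$.

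\begin{lemma}[Closed sets detect periods]\label{lem:baire}
If $\alpha$ is tame, then $H=\{v\in G\mid F+v=F\text{ for all }F\in\FF\}$. In particular, $H$ is closed.
\end{lemma}

\begin{proof}
Every period preserves every $F\in\FF$. Let $v\notin H$. After replacing $v$ by $-v$ if necessary, some set $E=P_p\setminus(P_p-v)$ is nonempty. It is $G_\delta$, and its closure $F$ belongs to $\FF$. If $F+v=F$, then $E$ and $E-v$ are dense $G_\delta$ subsets of $F$. By Baire's theorem they share a point $y$. But $y\in E$ gives $y+v\notin P_p$, while $y+v\in E$ gives $y+v\in P_p$.
\end{proof}

Recall that a closed subgroup of $\Real^d$ has the form $V\oplus\Lambda$, where $V$ is a linear subspace and $\Lambda$ is a discrete subgroup of $V^\perp$.

\section{Forward Embedding into the Metric Quotient}\label{sec:forward}

Let $\alpha$ be a tame image on $\Real^d$, and put $\|x\|_H=\dist(x,H)$. The \emph{metric quotient} of $\alpha$ is the structure
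\[
\MM(\alpha)=\bigl(\Real^d/H;\ +,\ (c)_{c\in\Int^d},\ \prec,\ U,\ (P_p)_{p\in\PP}\bigr),
\]
where $x\prec y$ means $\|x\|_H<\|y\|_H$ and $U(x)$ means $\|x\|_H<1$.

\begin{proposition}[Forward embedding]\label{prop:forward}
From an $\EL(\Real^d)$ sentence $\varphi$ one can compute a first-order sentence $T_0(\varphi)$ such that $\alpha\models\varphi$ iff $\MM(\alpha)\models T_0(\varphi)$, for every norm and every tame $\alpha$.
\end{proposition}

\begin{proof}
The range of $\|\cdot\|_H$ is an interval containing $0$. If it is bounded, then the quotient is compact and the range has a maximum. Represent a radius $r$ in this range by a class $y_r\neq0$ with $\|y_r\|_H=r$. Represent any larger radius by $y_r=0$. Thus a quantifier over $r$ becomes a quantifier over $y_r$, where the value $0$ is allowed iff $\prec$ has a maximal element. Write radius numerals as sums of ones, and put
\begin{gather*}
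\beta_1(z):=U(z),\qquad \beta_r(z):=z\prec y_r\vee y_r=0,\\
\beta_{s+t}(z):=\exists z_1\exists z_2\,\bigl(z=z_1+z_2\wedge\beta_s(z_1)\wedge\beta_t(z_2)\bigr).
\end{gather*}
Since $B_{s+t}=B_s+B_t$, the formula $\beta_t$ defines the projection of $B_{\eta(t)}$ to the quotient. Following the translation in~\cite{dz}, set
\[
T_z(p):=P_p(z),\qquad T_z(\varphi_u):=T_{z+u}(\varphi),\qquad
T_z(\Diamond_t\varphi):=\exists z'\,\bigl(\beta_t(z')\wedge T_{z+z'}(\varphi)\bigr).
\]
Treat $\Box_t$ dually, and keep connectives and vector quantifiers. Correctness follows by induction.
\end{proof}

\section{Markers of Bounded Size}\label{sec:markers}

\begin{definition}[Local definability]
A set $X\subseteq G$ is \emph{locally $k$-definable} if for every $R$ there are a numeral-free formula $\varphi$ with at most $k$ symbols and an assignment $\eta$ such that $\ext{\varphi}_\eta\cap B_R=X\cap B_R$.
\end{definition}

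Each variable counts as one symbol. Up to renaming, there are finitely many such formulas for each $k$.

\begin{theorem}[Marker theorem]\label{thm:marker}
There is a number $k$, computable from $d$ and $|\PP|$, such that the period group of every admissible image is locally $k$-definable.
\end{theorem}

Locally $k$-definable sets are $H$-invariant. We use three ways of constructing them.
\begin{description}
\item[(L1)] Translates, complements, and binary intersections of locally $k$-definable sets are locally $O(k)$-definable.
\item[(L2)] Let $A$ have finitely many points in each ball. Every sequence of locally $k$-definable subsets of $A$ has a pointwise convergent subsequence, and its limit is locally $k$-definable.
\item[(L3)] Let $\psi$ be a numeral-free formula with extra propositions denoting locally $k$-definable sets, and fix $\eta$. Suppose that for every $R$ there is $R'$ such that $\ext{\psi}_\eta\cap B_R$ is unchanged when these sets are replaced by $H$-invariant sets agreeing with them on $B_{R'}$. Then $\ext{\psi}_\eta$ is locally $O(k|\psi|)$-definable.
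\end{description}
Properties (L1) and (L3) follow by substitution, after renaming variables apart. For (L2), a diagonal subsequence is eventually constant on each ball. It is essential that (L2) does not increase $k$.

Each construction below replaces $k$ by a number computable from $k$, $d$, and $|\PP|$. The number of successive constructions is bounded in terms of $d$ and $|\PP|$. We therefore omit $k$ and say \emph{locally definable}; the bound never depends on the image or the norm.

The proof first finds a uniformly discrete set, then cuts it down to finitely many cosets of $H$, and finally selects one coset.

\subsection{A uniformly discrete set}

\begin{lemma}\label{lem:discrete}
If $\alpha$ is tame and $H$ is discrete, then some uniformly discrete set containing $0$ is locally definable.
\end{lemma}

\begin{proof}
On the grid take $G$. Let $G=\Real^d$. Suppose that a vector $v$ is orthogonal to the gradient of a Lipschitz function wherever that gradient exists. By the theorems of Rademacher and Fubini, the function is constant on almost every line parallel to $v$, hence on every such line.

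If this happens for all functions $\dist(\cdot,F)$ with $\emptyset\neq F\in\FF$, then $\Real v\subseteq H$ by Lemma~\ref{lem:baire}, so $v=0$. Thus the gradients of these functions span $\Real^d$. Since $\FF$ is closed under translation, there are $F_1,\dots,F_d\in\FF$ such that the functions $f_j=\dist(\cdot,F_j)$ are differentiable at $0$ with independent gradients. Each $\rho_j=f_j(0)$ is positive, because a gradient vanishes at a minimum. The formula
\[
\bigwedge_{j\leq d}\bigl(\neg\Diamond_{\rho_j}F_j\wedge\forall r\,\Diamond_{\rho_j+r}F_j\bigr)
\]
defines $D=\{h\mid f_j(h)=\rho_j\text{ for all }j\}$. The map $(f_1,\dots,f_d)$ has an invertible derivative at $0$, so $D\cap B_\delta=\{0\}$ for some $\delta>0$.

The norm itself is constant on no line. Hence it has independent gradients $g_1,\dots,g_d$ at some nonzero points $w_1,\dots,w_d$. By homogeneity we may assume $2\|w_j\|<\delta$. Let $O$ be the union of the $2d$ balls $B(\pm w_j,\|w_j\|)$. Then $O\subseteq B_\delta\setminus\{0\}$. Since
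\[
\|w_j\mp v\|=\|w_j\|\mp\langle g_j,v\rangle+o(|v|)
\]
and $\max_j|\langle g_j,v\rangle|$ is a norm in $v$, the set $O$ contains $B_{\delta'}\setminus\{0\}$ for some $\delta'>0$. The formula
\[
D\wedge\bigwedge_{j,\pm}(\Box_{\|w_j\|}\neg D)_{\pm w_j}
\]
defines $\{h\in D\mid(h+O)\cap D=\emptyset\}$. This set contains $0$, and its points are at least $\delta'$ apart.
\end{proof}

\subsection{Descent in dimension}

Let $W$ be a linear subspace of $\Real^d$ and $\EE$ a family of nonempty closed subsets of $W$. A Euclidean unit vector $n\in W$ is a \emph{hole direction} of $\EE$ if there are sequences $E_m\in\EE$, $h_m\in E_m$, and $w_m\in W$ such that $|w_m|\to\infty$, $w_m/|w_m|\to n$, and $h_m$ is a Euclidean nearest point of $E_m$ to $h_m+w_m$.

\begin{lemma}[Hole dichotomy]\label{lem:holes}
At least one of the following holds.
\begin{enumerate}[label=\textbf{(\alph*)},leftmargin=2em]
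\item The zero vector is a convex combination of hole directions.
\item There is $\rho$ such that any finitely many members of $\EE$ all meet one ball of radius $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
The hole directions form a compact set, by a diagonal argument. If (a) fails, separation gives $e\in W$ with $\langle e,n\rangle>2$ for every hole direction $n$. If there are no hole directions, take $e=0$.

There is $\rho_0>0$ with the following property: if $h$ is a Euclidean nearest point of $E\in\EE$ to $h+w\in W$, and $|w|\geq\rho_0$, then $\langle e,w\rangle\geq2|w|$. Otherwise a sequence of counterexamples would give a hole direction with $\langle e,n\rangle\leq2$.

Fix $E\in\EE$, and let $g(s)$ be the Euclidean distance from $-se$ to $E$. Suppose $g(s)\geq\rho_0$, and write $-se=h+w$ with $h$ a nearest point. For all small $\theta>0$,
\[
g(s+\theta)\leq|w-\theta e|=|w|-\theta\,\frac{\langle e,w\rangle}{|w|}+o(\theta)\leq g(s)-\theta .
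\]
So the continuous function $g$ decreases at rate at least $1$ while $g\geq\rho_0$. Hence $g(s)\leq\rho_0$ for all large $s$. For finitely many members of $\EE$, one large $s$ serves them all. Equivalence of norms gives (b).
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
If $\alpha$ is tame and $H$ is discrete, then some finite union of cosets of $H$ containing $0$ is locally definable.
\end{lemma}

\begin{proof}
We maintain a subspace $W$ and a uniformly discrete, locally definable set $A$ with $0\in A\subseteq W$. Lemma~\ref{lem:discrete} gives such a set for $W=\Real^d$. We show that either $\dim W$ can be lowered or $A$ is as required. The first can happen at most $d$ times.

Let $\mathcal X=\{A\}\cup\{A\cap F\mid F\in\FF\}$. Let $\EE$ consist of the nonempty sets of the forms
\[
A\cap(A-v)\quad(v\in G),\qquad (X-a)\setminus(X-b)\quad(X\in\mathcal X,\ a,b\in A).
\]
These are uniformly discrete, hence closed, subsets of $W$. By (L1) they are locally definable with a common bound. Apply Lemma~\ref{lem:holes}.

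\smallskip\noindent\textbf{Case (a).}
By Carath\'eodory's theorem, $0=\sum_jc_jn_j$ for at most $d+1$ hole directions $n_j$ and positive coefficients $c_j$. Take sequences $E_m,h_m,w_m$ for $n_j$. The sets $A\cap(E_m-h_m)$ contain $0$. By (L1) and (L2), a subsequence converges to a locally definable set $A_j$ with $0\in A_j\subseteq A$.

If $y\in A_j$, then $|y-w_m|\geq|w_m|$ for all large $m$ in this subsequence. Equivalently $2\langle y,w_m\rangle\leq|y|^2$, and in the limit $\langle y,n_j\rangle\leq0$. For $y\in\bigcap_jA_j$, the equation $\sum_jc_j\langle y,n_j\rangle=0$ therefore forces $\langle y,n_1\rangle=0$. Replace $A$ by $\bigcap_jA_j$ and $W$ by $W\cap n_1^\perp$.

\smallskip\noindent\textbf{Case (b).}
Let $K$ bound the number of points of $A$ in any ball of radius $2\rho$. We claim that every ball $B(y,\rho)$ contains at most $K^2$ points of $A-A$. Given finitely many such points $v_j$, the sets $A\cap(A-v_j)$ are nonempty, so they all meet one ball $B(z,\rho)$. Each $v_j$ is then the difference of a point of $A\cap B(z+y,2\rho)$ and a point of $A\cap B(z,\rho)$. This proves the claim.

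Next, for each $X\in\mathcal X$ there are at most $M=2^{K^2}$ distinct translates $X-a$ with $a\in A$. Indeed, given finitely many distinct translates, all their nonempty set differences meet one ball of radius $\rho$. Their traces on that ball are then distinct subsets of the trace of $A-A$.

Let $L=\{v\in G\mid A+v=A\}$. This group is contained in $A$, so it is discrete and finitely generated. Taking $X=A$ shows that $A$ is a finite union of cosets of $L$. It is therefore a finite union of cosets of $L'=M!\,L$.

Now let $F\in\FF$ and $y\in F$. The set $X=A\cap(F-y)$ belongs to $\mathcal X$ and contains $0$. Its orbit under $L$ has at most $M$ members, so $L'$ preserves it. Hence $y+L'\subseteq F$. Thus $L'$ preserves every $F\in\FF$, and Lemma~\ref{lem:baire} gives $L'\subseteq H$. Since $A$ is $H$-invariant, it is a finite union of cosets of $H$.
\end{proof}

\subsection{Selecting one coset}

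\begin{proof}[Proof of Theorem~\ref{thm:marker}]
Suppose first that $\alpha$ is aperiodic. The set $A$ of Lemma~\ref{lem:descent} is finite. Let $a$ and $b$ be its lexicographically least and greatest points. Then $(A-a)\cap(A-b)=\{0\}$, and (L1) applies.

Now let $G=\Real^d$ with a strictly convex norm, and write $H=V\oplus\Lambda$. If $V=\Real^d$, the formula $p\vee\neg p$ defines $H$. Otherwise give $\Real^d/V$ the quotient norm. It is strictly convex, because unit vectors lift to unit vectors and the projection $\pi$ does not increase norms. The image $\alpha$ induces a tame image on $\Real^d/V$ with discrete period group $H/V$. Since $\pi$ maps open balls onto open balls of the same radius, the extension of a numeral-free formula is the preimage of its extension in the quotient. So we may assume that $H$ is discrete. Lemma~\ref{lem:descent} then gives finitely many cosets, and Proposition~\ref{prop:periodic} in the Appendix completes the proof.
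\end{proof}

\section{Expressive Completeness}\label{sec:complete}

A marker measures a vector: move away from the marker by $x$, and ask whether a window of radius $r$ still sees it. We do not know which formula defines the marker, so we test all of them. Put
\[
\Near_k(x,r):=\bigwedge_{\varphi}\ \forall\bar y\,\forall z\,\bigl(\varphi\to(\Diamond_r\varphi)_x\bigr)_z .
\]
The conjunction ranges over the numeral-free formulas with at most $k$ symbols, up to renaming. They are chosen to avoid $x,r,z$, and $\bar y$ lists the free variables of $\varphi$, of both sorts. Because of $\forall z$, the truth of $\Near_k$ does not depend on the current point.

\begin{lemma}[Measuring with a marker]\label{lem:ruler}
In any image, if $A$ is locally $k$-definable and $0\in A$, then
\[
\dist(x,H)<r\ \Longrightarrow\ \Near_k(x,r)\ \Longrightarrow\ \dist(x,A)<r .
\]
\end{lemma}

\begin{proof}
Let $\|x-h\|<r$ with $h\in H$. If $\varphi$ holds at $i$, it also holds at $i+h\in B(i+x,r)$. This gives the first implication. For the second, choose $\varphi$ and $\eta$ whose extension agrees with $A$ on $B_{\|x\|+r}$. The extension contains $0$, so by $\Near_k(x,r)$ it meets $B(x,r)$. Hence so does $A$.
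\end{proof}

Write $\Near$ for $\Near_k$ with $k$ from Theorem~\ref{thm:marker}. Taking $A=H$ gives, on every admissible image,
\begin{equation}\label{eq:near}
\Near(x,r)\iff\dist(x,H)<r .
\end{equation}
In addition, on every image,
\begin{equation}\label{eq:eq}
\forall z\bigwedge_{p\in\PP}(p_{z+u}\leftrightarrow p_{z+v})\iff u-v\in H .
\end{equation}

\begin{theorem}[Expressive completeness]\label{thm:main}
On admissible images on $\Real^d$, the sentences of $\EL(\Real^d)$ and the first-order sentences over $\MM(\alpha)$ express the same properties. Both translations are computable and depend only on $d$ and $\PP$. For fixed $d$ and $\PP$, the translation into $\EL$ has linear size.
\end{theorem}

\begin{proof}
One direction is Proposition~\ref{prop:forward}. For the other, keep all connectives and quantifiers, and evaluate at the origin. Translate equality by~\eqref{eq:eq}, and translate the other atoms by
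\[
P_p(u)\mapsto p_u,\qquad U(u)\mapsto\Near(u,1),\qquad
u\prec v\mapsto\exists r\,\bigl(\Near(u,r)\wedge\neg\Near(v,r)\bigr).
\]
These are correct by~\eqref{eq:near}.
\end{proof}

\section{Position in the Descriptive Hierarchy}\label{sec:hierarchy}

We now compare $\EL$ with logics that have access to coordinates. In these logics each region is a $d$-ary predicate on $\Real$ or $\Int$.

\begin{theorem}[Classification by window shape]\label{thm:table}
On tame aperiodic images, $\EL(G)$ is effectively equivalent to the following first-order logic.
\begin{center}
\upshape
\begin{tabular}{lll}
\toprule
\textbf{Domain} & \textbf{Euclidean norm, $d\geq2$} & \textbf{Maximum norm, $d\geq1$}\\
\midrule
$\Real^d$ & $\FO(\Real,<,+,\times;\PP)$ & $\FO(\Real,<,+,1;\PP)$\\
$\Int^d$ & $\FO(\Int,<,+,\times;\PP)$ & $\FO(\Int,<,+;\PP)$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
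Each listed logic defines $\|x\|<r$, so it expresses the clauses of the satisfaction relation.

Conversely, by \eqref{eq:near} and \eqref{eq:eq}, $\EL$ expresses every first-order statement about addition and equality of vectors, the constants $e_j$, the regions, and the relation $\|x\|<r$. Represent a number $\xi$ by $\xi e_1$. It suffices to define the first axis with its arithmetic, and the maps $\xi e_1\mapsto\xi e_j$. An atom $P_p(\xi_1,\dots,\xi_d)$ then becomes $p_x$ with $x=\sum_j\xi_je_j$.

\smallskip\noindent\textbf{Euclidean norm.}
A point $x$ lies on the segment $[y,z]$ iff every window containing $y$ and $z$ contains $x$. One direction is convexity. If $x\notin[y,z]$, some unit vector $n$ has $\langle y-x,n\rangle>0$ and $\langle z-x,n\rangle>0$. We may take $n$ rational, since rational points are dense in the sphere. For a large integer $m$ with $mn\in\Int^d$, the window $B(x+mn,m)$ contains $y$ and $z$ but not $x$.

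Thus betweenness and collinearity are definable, and with them the first axis and its order. The rest is the classical construction by similar triangles. For $f$ independent of $e_1$, the vector $\xi f$ is the unique $z$ on the line $\Real f$ such that $\xi e_1+z$ lies on the line $\Real(e_1+f)$. The vector $(\xi\zeta)e_2$ is the unique $z$ on the line $\Real e_2$ such that $\xi e_1+z$ lies on the line $\Real(e_1+\zeta e_2)$.

\smallskip\noindent\textbf{Maximum norm.}
The relation $\prec$ is defined as in Theorem~\ref{thm:main}. This also works on the grid, where norms are integers. If $w-e_j\prec w$, then $w_j=\|w\|>0$. It follows that
\[
x_j>0\iff\exists w\,(w-e_j\prec w\ \wedge\ w-x\prec w).
\]
For the forward implication take $w=me_j$ with $m$ large. For the converse use $|w_j-x_j|\leq\|w-x\|<w_j$. So the signs of all coordinates are definable, and hence so are the axes and their orders. Finally, $\xi e_j$ is the unique vector on the $j$th axis with the same norm and sign as $\xi e_1$.
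\end{proof}

Over $\Nat$, validity is $\Pi^1_1$-complete, and there is a proof system that is complete relative to a $\Pi^1_1$ oracle~\cite{dz}. In Euclidean space no analytical oracle suffices.

\begin{corollary}[Validity]\label{cor:valid}
For the Euclidean norm and $d\geq2$, validity of $\EL(\Real^d)$ over closed images is many-one equivalent to true second-order arithmetic. Hence no effective proof system with an oracle in the analytical hierarchy is sound and complete for it.
\end{corollary}

\begin{proof}
A closed set is coded by the set of rational balls that miss it. So validity over closed images can be stated in second-order arithmetic.

Conversely, second-order arithmetic is interpretable in $(\Real,<,+,\times,\Nat)$, by coding sets as real numbers. Let $\chi_0$ say that $\MM(\alpha)$ has no element of order two and that $0,e_1,e_2$ are not collinear. The first condition makes $H$ a subspace, so the quotient is a Euclidean space. By the second, the formulas in the preceding proof define the real field on the line $\Real e_1$.

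Fix $p$, and put $N=\{\xi\mid P_p(\xi e_1)\}$. Let $\chi_1$ say that $N\cap(-\infty,1)=\{0\}$ and that $\xi\in N\leftrightarrow\xi+1\in N$ for $\xi\geq0$. This means $N=\Nat$. The closed image with all regions equal to $\Nat e_1$ satisfies $\chi_0\wedge\chi_1$. So a sentence $\theta$ holds in $(\Real,<,+,\times,\Nat)$ iff its interpretation follows from $\chi_0\wedge\chi_1$ on all closed images. These images are admissible, and Theorem~\ref{thm:main} translates the implication into $\EL$.

Finally, a set enumerable in an analytical oracle is analytical, and true second-order arithmetic is not.
\end{proof}

\section{Expressive Limits}\label{sec:limits}

In the counterexamples below, one region $P$ is specified and all others are empty.

\begin{theorem}[Classification by period group]\label{thm:periods}
Let the norm be Euclidean, and let $H\neq\Real^d$ be a closed subgroup of $\Real^d$. Then $\EL(\Real^d)$ is as expressive as $\FO(\Real,<,+,\times;\PP)$ on the tame images with period group $H$ iff $H$ is a linear subspace of codimension at least $2$. In all other cases it is already weaker on closed images.
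\end{theorem}

\begin{proof}
\textbf{Subspaces of codimension at least $2$.}
The quotient is a Euclidean space in which two of the classes of $e_1,\dots,e_d$ are independent, say $e_1$ and $e_2$. As in Theorem~\ref{thm:table}, we define the field on $\Real e_1$ and the map $\xi e_1\mapsto\xi f$ for every $f$ independent of $e_1$. If the class of $e_j$ is a multiple of that of $e_1$, use $\xi e_j=\xi(e_j+e_2)-\xi e_2$. Thus $\MM(\alpha)$ defines the class of $\sum_j\xi_je_j$, and Theorem~\ref{thm:main} applies.

\smallskip\noindent\textbf{Hyperplanes.}
Let $H=n^\perp$ with $|n|=1$. For $1<s<t$, the region $P=\{y\mid\langle y,n\rangle\in\{0,1,s,t\}\}$ has period group $H$. Its metric quotient is definable with parameters in $(\Real,<,+)$, uniformly in $s$ and $t$. By Proposition~\ref{prop:forward}, the pairs $(s,t)$ satisfying a given $\EL$ sentence form a semilinear set. Over the real field, however, one defines $H$ from $P$, then the line $H^\perp$, and then the lengths $0,1,s,t$ of the points of $P$ on that line. So one can express $t=s^2$, which is not semilinear.

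\smallskip\noindent\textbf{Groups that are not subspaces.}
Write $H=V\oplus\Lambda$, and let $\lambda$ be a shortest nonzero vector of $\Lambda$. For $0<s<1/2$ put $P=H\cup(H+s\lambda)$. Every period lies in $P$, and $s\lambda$ is not a period because $2s\lambda\notin P$. So the period group is $H$.

Represent $\Real^d/H$ by the sum of $H^\perp$ and a half-open fundamental parallelepiped of $\Lambda$. Addition, $\|\cdot\|_H$, and membership in $P$ then involve only finitely many vectors of $\Lambda$. So the metric quotient is semialgebraic, uniformly in $s$. By Proposition~\ref{prop:forward} and Tarski's theorem~\cite{tarski}, the values $s$ satisfying a given $\EL$ sentence form a finite union of points and intervals.

Over the real field one defines $\Int$ as $\{\xi\mid\xi H\subseteq H\}$. One can then say that some point of $P\setminus H$ has a nonzero integer multiple in $H$. This holds iff $s$ is rational.
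\end{proof}

\begin{theorem}[Tameness is needed]\label{thm:wild}
Let $d\geq2$. There are two aperiodic images on $\Real^d$ with countable regions that satisfy the same $\EL(\Real^d)$ sentences for every norm, but are distinguished by $\FO(\Real,<,+,1;\PP)$. Hence, in the row $\Real^d$ of Theorem~\ref{thm:table}, tameness cannot be weakened to $F_\sigma$ regions or to $G_\delta$ regions.
\end{theorem}

\begin{proof}
Put $\gamma=\sqrt2\,e_1$ and $\gamma'=\sqrt2\,e_2$. Choose vectors $a_1,b_1,a_2,b_2,\dots$ such that the $b_j$ are dense in $\Real^d$ and all the vectors $e_i,\gamma,\gamma',a_j,b_j$ are independent over $\Rat$. Extend them to a $\Rat$-basis of $\Real^d$. Let $X$ be the rational span of the $a_j$ and $b_j$, and put $q\bigl(\sum_j(\xi_ja_j+\zeta_jb_j)\bigr)=\sum_j\xi_j\zeta_j$. Define
\[
P=\{x+q(x)\gamma\mid x\in X\},\qquad P'=\{x+q(x)\gamma'\mid x\in X\}.
\]

For nonzero $x\in X$, the difference $q(x'+x)-q(x')$ takes every rational value as $x'$ ranges over $X$. Hence $P$ has no nonzero period. Moreover, $D=P-P$ consists of all of $X\oplus\Rat\gamma$ except the nonzero multiples of $\gamma$. So $(D+D)\setminus D=\Rat\gamma\setminus\{0\}$. The same holds for $P'$ with $\gamma'$. The sentence ``every vector of $(D+D)\setminus D$ has second coordinate $0$'' therefore separates $P$ from $P'$.

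We now show that windows are useless on these images. Let $a_j^*(y)$ be the coefficient of $a_j$ in $y$, and put $g_j(y)=y+a_j^*(y)\gamma$. This additive automorphism fixes $\Int^d$ pointwise, and $y\in P$ iff $g_j(y)+b_j\in P$. Let $\varphi$ contain no $\Diamond$ or $\Box$. By induction,
\[
(P,\eta,i)\models\varphi\iff(P,g_j\eta,g_j(i)+b_j)\models\varphi,
\]
where $g_j$ acts on the values of vector variables. For all but finitely many $j$, the map $g_j$ fixes $i$ and the values of the free vector variables of $\varphi$. So if $\ext{\varphi}_\eta$ contains $i$, it contains almost all points $i+b_j$. It is therefore empty or dense.

Consequently $\Diamond_t\varphi$ is equivalent to $\exists z\,\varphi_z$, and $\Box_t\varphi$ to $\forall z\,\varphi_z$, with $z$ fresh. Working from the inside out removes all windows from any sentence. The same replacements are correct for $P'$. Finally, the $\Rat$-linear map that exchanges $\gamma$ and $\gamma'$ and fixes the other basis vectors carries $P$ to $P'$. It preserves all sentences without windows.

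Countable sets are $F_\sigma$, and the complements of $P$ and $P'$ give the $G_\delta$ example.
\end{proof}

\section{Conclusion}

On tame aperiodic images in dimension at least two, displacement, dilation, and erosion with quantified parameters form a complete basis for first-order geometry. The window shape determines the arithmetic: round windows give multiplication, and cubes give only addition. For periodic tame images on $\Real^d$ and strictly convex windows, the logic sees exactly the metric quotient.

Two questions remain. We do not know whether the marker theorem holds for periodic images on the grid, or for periodic images under norms that are not strictly convex. Strict convexity is used only to break ties in Lemma~\ref{lem:select}. Also, the formula $\Near$ is very large, and it would be useful to know how small it can be made.

\appendix
\section{Appendix: The Periodic Case of Theorem~\ref{thm:marker}}

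\begin{proposition}\label{prop:periodic}
Let the norm be strictly convex, and let $\alpha$ be a tame image on $\Real^d$ with discrete period group $H$. Then $H$ is locally definable.
\end{proposition}

Let $A$ be the set given by Lemma~\ref{lem:descent}, and let it be locally $k$-definable. Choose $\Delta>0$ with $A-A\subseteq H+B_\Delta$, and put $N(x):=\Near_k(x,\Delta)$. Lemma~\ref{lem:ruler}, whose proof does not use the marker theorem, shows that $N(x)$ holds for every $x\in A-A$. It also shows that $N(x)$ implies $x\in A+B_\Delta\subseteq H+B_{2\Delta}$. Thus, when all sets involved are $H$-invariant, a quantifier guarded by $N$ may be taken to range over $B_{2\Delta}$.

\begin{lemma}[Lexicographic selection]\label{lem:select}
Let $S\neq\emptyset$ and $Q$ be locally definable. Suppose that $S-S\subseteq A-A$ and that $(Q-a)\setminus(Q-b)$ is closed for all $a,b\in S$. Then, for some $a_0\in S$, the set $\{a\in S\mid Q-a=Q-a_0\}$ is locally definable.
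\end{lemma}

\begin{proof}
The set $\sigma(y)=\{a\in S\mid y+a\in Q\}$ is $H$-invariant and $S/H$ is finite, so $\sigma$ takes finitely many values. Let $\sigma_1,\dots,\sigma_m$ be its values other than $\emptyset$ and $S$. The sets
\[
X_j=\{y\mid\sigma(y)=\sigma_j\}=\bigcap_{a\in\sigma_j,\ b\in S\setminus\sigma_j}(Q-a)\setminus(Q-b)
\]
are nonempty, closed, and pairwise disjoint.

Some point has pairwise distinct distances to these sets. It suffices to show that the closed set of points equidistant from $X_i$ and $X_j$ has empty interior for $i\neq j$. Let $c$ be at distance $s>0$ from both, and let $x\in X_i$ be a nearest point. For $0<\theta<1$ put $c'=c+\theta(x-c)$, so that $\dist(c',X_i)\leq(1-\theta)s$. If some $x'\in X_j$ had $\|x'-c'\|\leq(1-\theta)s$, then
\[
s\leq\|x'-c\|\leq\|x'-c'\|+\|c'-c\|\leq s .
\]
Strict convexity would force $x'=x$, contradicting disjointness. So $c'$ is not equidistant.

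Fix $c$, number the sets so that $\dist(c,X_1)<\dots<\dist(c,X_m)$, and choose $\rho>0$ above all these distances. Give $a\in S$ the word $\omega(a)\in\{0,1\}^m$ whose $j$th letter is $1$ iff $a\in\sigma_j$. Then $(Q-b)\setminus(Q-a)$ is the union of those $X_j$ for which $\omega(b)$ has a $1$ and $\omega(a)$ has a $0$. Hence $\omega(a)=\omega(b)$ iff $Q-a=Q-b$. Moreover, $\omega(b)$ is lexicographically greater than $\omega(a)$ iff
\begin{equation}\label{eq:lex}
\dist\bigl(c,(Q-b)\setminus(Q-a)\bigr)<\min\bigl\{\rho,\ \dist\bigl(c,(Q-a)\setminus(Q-b)\bigr)\bigr\}.
\end{equation}
At the point $a$, with $x=b-a$, condition~\eqref{eq:lex} is expressed by
\[
\mathsf{Beats}(x):=\Bigl(\Diamond_\rho(Q_x\wedge\neg Q)\wedge\exists r\,\bigl(\Diamond_r(Q_x\wedge\neg Q)\wedge\neg\Diamond_r(Q\wedge\neg Q_x)\bigr)\Bigr)_c .
\]
So the formula $S\wedge\neg\exists x\,(N(x)\wedge S_x\wedge\mathsf{Beats}(x))$ defines the points of $S$ with the greatest word. The formula $\mathsf{Beats}$ expresses~\eqref{eq:lex} for an arbitrary set $Q$. Hence, for $H$-invariant sets, the truth of the whole formula at $a$ depends only on $S$ and $Q$ within distance $\|c\|+\rho+2\Delta$ of $a$. Now (L3) applies.
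\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:periodic}]
\textbf{Passing to a group.}
Apply Lemma~\ref{lem:select} with $S=Q=A$; the set differences are closed because $A$ is uniformly discrete. The resulting set is a coset of $L=\{v\mid A+v=A\}$. So $L$ is locally definable, $H\subseteq L\subseteq A$, and $L/H$ is finite.

\smallskip\noindent\textbf{A closed set of test points.}
The type $\tau(y)=(\alpha(y+\mu))_{\mu\in L}$ takes finitely many values. By tameness, each type is taken on an $F_\sigma$ set. For $\lambda\in L$ and $\varepsilon>0$ put
\begin{align*}
Y_\lambda&=\{y\mid\alpha(y+\mu)\neq\alpha(y+\mu+\lambda)\text{ for some }\mu\in L\},\\
Z_\lambda&=\{y\in Y_\lambda\mid\tau\text{ is constant on }\overline{Y_\lambda}\cap B(y,\varepsilon)\}.
\end{align*}
Both sets are $L$-invariant and depend on $\lambda$ only modulo $H$. Membership in $Y_\lambda$ depends only on the type.

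If $\lambda\notin H$, then $Y_\lambda\neq\emptyset$. By Baire's theorem, $\tau$ is constant on a nonempty relatively open subset of $\overline{Y_\lambda}$, and this subset meets $Y_\lambda$. So we can fix $\varepsilon$ such that $Z_\lambda\neq\emptyset$ for every $\lambda\in L\setminus H$.

Suppose that $y_m\in Z_\lambda$ and $y_m\to y$. Each point of $\overline{Y_\lambda}\cap B(y,\varepsilon)$, including $y$, lies in $B(y_m,\varepsilon)$ for all large $m$. Hence $\tau(y_m)=\tau(y)$ for large $m$, and $y\in Z_\lambda$. Therefore the finite union $Z=\bigcup_{\lambda\in L}Z_\lambda$ has the property that its points of any given type form a closed set.

\smallskip\noindent\textbf{The set $Z$ is locally definable.}
With quantifiers over $L$, the set $Y_\lambda$ is defined by $\exists\mu\in L\,\bigvee_p\neg(p_\mu\leftrightarrow p_{\mu+\lambda})$. The set $Z$ is then defined by
\[
\exists\lambda\in L\,\Bigl(Y_\lambda\wedge\forall\mu\in L\bigwedge_p\bigl(\Box_\varepsilon(\cl Y_\lambda\to p_\mu)\vee\Box_\varepsilon(\cl Y_\lambda\to\neg p_\mu)\bigr)\Bigr).
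\]
Given $R$, put $\rho=R+\varepsilon$. Take a formula $\ell$ of bounded size whose extension agrees with $L$ on $B_{2\rho+2\Delta}$. At every point of $B_\rho$, the guard
\[
N(x)\wedge\Diamond_\rho(\ell\wedge\ell_x)
\]
holds iff $x\in L$. Indeed, in either direction $N(x)$ holds, so we may assume $\|x\|<2\Delta$. If $x\in L$, the origin witnesses the diamond. Conversely, a witness $j$ lies in $B_{2\rho}$, so both $j$ and $j+x$ lie in $L$.

Replace the quantifiers over $L$ by quantifiers with this guard. The formulas for $Y_\lambda$ and its closure are then correct on the open ball $B_\rho$. Hence the formula for $Z$ is correct on $B_R$, and its size is bounded independently of $R$.

\smallskip\noindent\textbf{Selecting a coset of $H$.}
For $p\in\PP$ put $Q^p=Z\cap P_p$. Since $Z$ is $L$-invariant, for $a,b\in L$ we have
\[
(Q^p-a)\setminus(Q^p-b)=\{y\in Z\mid p\in\alpha(y+a)\setminus\alpha(y+b)\}.
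\]
This set is closed, because the condition depends only on $\tau(y)$. Starting from $S=L$, apply Lemma~\ref{lem:select} once for each $Q^p$. We obtain a nonempty locally definable $S\subseteq L$ with $Q^p-a=Q^p-b$ for all $a,b\in S$ and all $p$.

Suppose that $a,b\in S$ and $\lambda=b-a\notin H$. Choose $y\in Z_\lambda$, and $\mu\in L$ with $\alpha(y+\mu)\neq\alpha(y+\mu+\lambda)$. The point $y'=y+\mu-a$ lies in $Z$ and satisfies $\alpha(y'+a)\neq\alpha(y'+b)$. This contradicts $Q^p-a=Q^p-b$ for some $p$. So the $H$-invariant set $S$ is a single coset of $H$, and (L1) finishes the proof.
\end{proof}

\end{document}
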